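\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\newcommand{\prot}{\mathcal{T}}
\newcommand{\protb}{\mathcal{Q}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\census}{\textsc{Census}}
\newcommand{\tour}{\textsc{Tournament}}
\newcommand{\audit}{\textsc{Audit}}
\newcommand{\cross}{\textsc{Cross-Check}}
\newcommand{\final}{\textsc{Final}}

\begin{document}

\title{\textbf{Rational Fair Consensus in the \gossip\ Model\\ against Coalitions of Any Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
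In \emph{rational fair consensus}, $n$ selfish agents must agree on a color, and each color must win with probability equal to the share of active agents that hold it. Every agent wants his own color to win and gains nothing from a failure. For the synchronous \gossip\ model on the complete graph, with $\Omega(n)$ active agents and all others permanently faulty, Clementi, Gual\`a, Proietti and Scornavacca gave an $O(\log n)$-round protocol with $O(\log^2 n)$-bit messages. It withstands, with high probability, coalitions of size $o(n/\log n)$.

We remove both the bound on the coalition and the error probability. Our protocol tolerates the same faults, always ends in $O(\log n)$ rounds, and uses $O(\log n)$-bit messages. When followed, it never fails and is exactly fair, and it is an \emph{exact strong equilibrium against coalitions of every size}, even if they have a side channel. It uses no cryptography. It does rely on simultaneous messages, on calls addressed to known labels, and on an agent being able to receive many calls in one round.

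We also prove that these guarantees require $\Omega(\log n)$ rounds when there are at least $n$ colors, even without faults. Finally, we give a protocol with $O(\log^2 n)$-bit messages in which, when it is followed, every agent receives only $O(\log n)$ calls per round with high probability. It is an equilibrium in the high-probability sense against every coalition that leaves out $\beta n$ active agents, for any fixed $\beta>0$.
\end{abstract}

\section{Introduction}

When the nodes of a network belong to different owners, a protocol will be followed only if nobody profits from running something else. Since owners can make deals, one would like this to hold for groups too. A protocol is a \emph{$t$-strong equilibrium} if no coalition of at most $t$ agents has a deviation that benefits all its members. It is a \emph{strong equilibrium} \cite{Aum59} if this holds for every $t$.

We study this requirement for \emph{rational fair consensus} \cite{HV16,CGPS17}. Each agent starts with a color, and the network must agree on the color of a uniformly random active agent. An agent is rewarded if his color wins, and he may be penalized if there is no agreement. Fair leader election is the case in which all colors differ.

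The early protocols for this problem and its relatives are due to Abraham, Dolev and Halpern \cite{ADH13}, Afek et al.\ \cite{AGLS14}, and Halpern and Vila\c{c}a \cite{HV16}. On the complete graph they send $\Omega(n^2)$ messages. Clementi et al.\ \cite{CGPS17} moved the problem to the \gossip\ model, where an agent places only one call per round. Their protocol takes $O(\log n)$ rounds, has messages of $O(\log^2n)$ bits, and tolerates $\alpha n$ worst-case permanent faults for any constant $\alpha<1$. Their main theorem states that it is a $t$-strong equilibrium for $t=o(n/\log n)$, after conditioning on events that hold with high probability.\footnote{That is, with probability $1-n^{-\Omega(1)}$. We write \emph{w.h.p.}} The bound on $t$ is needed so that the coalition cannot read all the votes that honest agents announce in advance. This is the closest earlier result, and we know of no improvement of it.

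Later work concerns other settings. Yifrach and Mansour \cite{YM18} study asynchronous networks. Harel et al.\ \cite{HJSA19} prove impossibility results for coalitions of size $n-1$ when an agent's preference need not be his input. In cryptography, a folklore knockout tournament of two-party coin tosses elects a leader fairly against any coalition; see Chung et al.\ \cite{CCWS21}, Klein, Komargodski and Zhu \cite{KKZ24}, and, for unequal stakes, \cite{Lot26}. The papers \cite{CCWS21,KKZ24} also study round lower bounds for commit-and-reveal protocols. They assume a broadcast channel, which tells everybody who is still playing. Without broadcast, Bartusek et al.\ \cite{BBKMP24} obtain secure computation with abort using $\tilde O(n^2/h)$ bits, where $h$ is the number of honest parties, under a cryptographic assumption. They also show that $\Omega(n^2/h)$ bits are necessary for that task. This route therefore needs quadratic communication for the largest coalitions.

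\smallskip
\noindent\textbf{Our contribution.}
We keep the network, the faults and the utilities of \cite{CGPS17}, and prove three results.

\begin{enumerate}[leftmargin=*]
\item Protocol $\prot$ solves fair consensus with no error, and it is an exact strong equilibrium against coalitions of every size (Theorems~\ref{thm:coop} and~\ref{thm:main}). The coalition may know all faults and colors and may use a side channel. If at least $\rho n\ge 48\ln n$ agents are active, for a known $\rho$, the protocol takes $O(\rho^{-1}\log n)$ rounds with $O(\log n)$-bit messages. So it also tolerates $n-n/\mathrm{polylog}\,n$ faults in polylogarithmic time.

\item With at least $n$ colors, every error-free protocol that is a strong equilibrium against such coalitions needs $\Omega(\log n)$ rounds, even without faults and with long messages (Theorem~\ref{thm:lower}). Hence the running time of $\prot$ is optimal for constant $\rho$.

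\item In $\prot$ some agents receive up to $n$ calls in a round. The \gossip\ model allows this, and it is usual in gossip with direct addressing \cite{HM14}, but the protocol of \cite{CGPS17} does not need it. Protocol $\protb$ keeps their logarithmic load and their w.h.p.\ notion of equilibrium. It withstands every coalition that leaves out $\beta n$ active agents, for any fixed $\beta>0$ (Theorem~\ref{thm:load}).
\end{enumerate}

\noindent
The table compares the protocols when at most $\alpha n$ agents are faulty, for a constant $\alpha<1$. All three take $O(\log n)$ rounds. The load is the largest number of calls an agent receives in a round when the protocol is followed (w.h.p.\ in the first two rows).

\begin{center}
\begin{tabular}{lllll}
\hline
 & coalition size & equilibrium & message bits & load\\
\hline
\cite{CGPS17} & $o(n/\log n)$ & w.h.p. & $O(\log^2 n)$ & $O(\log n)$\\
Protocol $\protb$ & $(1-\alpha-\beta)n$ & w.h.p. & $O(\log^2 n)$ & $O(\log n)$\\
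Protocol $\prot$ & any & exact & $O(\log n)$ & $n$\\
\hline
\end{tabular}
\end{center}

Both of our protocols address calls to specific labels. Both use synchrony as in \cite{ADH13}: two agents can exchange random numbers without either seeing the other's first. Protocol $\prot$ is built on the folklore tournament. We also borrow the random comparison of views from \cite{CGPS17}. From \cite{BBKMP24} we take the use of a small committee with one honest member, and of fingerprints to compare views. The new part is making the tournament safe when the coalition can lie about who is active and who is still playing. Random checks leave it a small chance of cheating unnoticed. We show that, to have this chance at all, it must falsify the count of the active agents \emph{before} any coin is tossed, and that this costs it at least as much as it can gain. The lower bound of \cite{BBKMP24} does not apply here, because a disagreement is a failure whether or not somebody detects it.

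\section{Preliminaries}\label{sec:prel}

The agents have labels in $[n]=\{1,\dots,n\}$ and know $n$. Any two are joined by a private channel, on which labels cannot be forged. Before the execution, an adversary fixes the set $\sA$ of \emph{active} agents. The others are \emph{faulty} and never send anything. We write $a=|\sA|$. The protocol is given only a lower bound on $a$.

A \gossip\ round has two steps. First, every agent may call one agent of his choice, either to \emph{push} a message or to \emph{pull} one. Then every agent may answer the pulls he has received. The messages of a step are simultaneous: what an agent sends may depend only on earlier steps and on his own coins. The calls received in a round form a read-only input, which is not counted as memory. A call to oneself is handled locally. Agents can sample uniformly from finite sets.

Each $u\in\sA$ has a color $c_u$ from a finite set $\Sigma$, encoded in $O(\log n)$ bits. For $\Gamma\subseteq\Sigma$, let $N(\Gamma)$ be the number of active agents with a color in $\Gamma$. The \emph{outcome} of an execution is $c\in\Sigma$ if all active agents output $c$, and it is the failure $\bot$ otherwise. A protocol solves \emph{fair consensus exactly} if, for every admissible $\sA$ and all initial colors, each $c$ is the outcome with probability $N(\{c\})/a$. In particular, it never fails.

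\smallskip
\noindent\textbf{Non-cooperative setting.}
As in \cite{CGPS17}, agent $u$ has utility $1$ for the outcome $c_u$, utility $0$ for any other color, and utility $-\chi$ for $\bot$, where $\chi\ge0$ is arbitrary. A \emph{coalition} is a nonempty set $C\subseteq\sA$, fixed in advance, and $\Sigma(C)$ is the set of its colors. Its members may know $\sA$ and all colors, share their coins, and pool their information after every step. A \emph{deviation} is any joint strategy of this kind.

\begin{definition}\label{def:eq}
A protocol is a \emph{strong equilibrium} if, for every admissible $\sA$, all initial colors, every coalition $C$ and every deviation of $C$, some member of $C$ has expected utility at most what he has when everybody follows the protocol.
\end{definition}

The \emph{w.h.p.}\ notion of \cite{CGPS17} asks for this inequality only between conditional expectations. The cooperative execution is conditioned on an event $\good$ and the deviating one on an event $\good'$, both of which hold w.h.p. A strong equilibrium is thus a w.h.p.\ $t$-strong equilibrium for every $t$. One cannot ask that \emph{no} member gains, since an agent can always help a partner by adopting the partner's color.

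\section{A Protocol for Coalitions of Any Size}\label{sec:main}

Let $n\ge2$, and suppose that $a\ge\rho n\ge48\ln n$ for a known $\rho\in(0,1]$. We add faulty dummy labels up to the next power of two, which at most halves $\rho$. So from now on $n$ is a power of two and $a\ge\rho n\ge24\ln n$, which forces $n\ge128$.

Let $K$ be the least power of two with $K\ge24\rho^{-1}\ln n$. Then $K\le n$, and we put $\ell=\log_2(n/K)$. For each $i$, split $[n]$ into intervals of $2^i$ labels, the \emph{blocks of level $i$}, and let $B_i(u)$ be the one containing $u$. The blocks of level $\ell$ are the \emph{districts} $D_1,\dots,D_K$, and $D_{j(u)}$ is the district of $u$.

\smallskip
\noindent\textbf{Informal description of the protocol.}
In the deterministic \census\ phase the agents learn how many of them are active in the relevant blocks. Every agent then starts with weight $1$. In a \emph{duel}, two agents toss a coin biased by their weights, and the winner takes both weights. The \tour\ phase uses duels to reduce each nonempty district to one \emph{finalist}. In the \audit\ and \cross\ phases the finalists inspect what has happened and the agents compare their lists of finalists. In the \final\ phase the finalists duel until one is left.

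The main danger is that the coalition places itself between two honest agents who should meet, and plays a separate duel against each. Then both may lose. For this reason a duelist in the \tour\ phase first holds a \emph{roll call}, in which all agents on his opponent's side must confirm the pairing. If the census is correct, this rules out the attack. The remaining checks make a false census unprofitable.

\smallskip
\noindent\textbf{Conventions and subroutines.}
To \emph{abort} is to output $\bot$ and fall silent. An agent aborts if a message he needs is missing or is not of the prescribed form. He ignores calls for which the rules make no provision. Coins are tossed only when they are used.

In a \emph{duel}, agent $u$ has weight $z\ge1$ and an opponent $v\ne u$ of presumed weight $z'\ge1$. He pushes $(z,z',r)$ to $v$, with $r$ uniform in $\{0,\dots,z+z'-1\}$. He aborts unless, in the same round, $v$ pushes to him a triple $(z',z,r')$ with $r'$ in that range. The duelist with the smaller label wins if and only if $(r+r')\bmod(z+z')$ is less than that duelist's weight. The weight of $u$ becomes $z+z'$ if he wins, and $0$ otherwise.

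Fix a prime $p\in[n^8,2n^8]$. A \emph{fingerprint} of a sequence $(x_1,\dots,x_L)$ with entries in $\{0,\dots,n\}$ is a pair $(\xi,\sum_i x_i\xi^i\bmod p)$, with a fresh uniform $\xi\in\mathbb Z_p$. It \emph{matches} a sequence that gives the same value at $\xi$. It matches a fixed different sequence of length $L$ with probability at most $L/p$.

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1.} Protocol $\prot$
\smallskip
\hrule
\medskip

\noindent\textbf{\census.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Every agent regards his block of level $0$ as \emph{organized}, with himself as its \emph{head} and with \emph{rank} $1$. For $i=1,\dots,\log_2n$:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Cut each block of level $i$ into consecutive groups of $\lceil2/\rho\rceil$ labels (the last may be shorter). If $B_{i-1}(u)$ is organized and $u$ has rank $r$, he pushes the name of his head to each label in the $r$-th group of $B_i(u)$, if that group exists.
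\item Every agent who has received a name pulls the smallest one. The answer is the number of callers and his rank among them. If this number is at least $\rho2^i$, he regards his block of level $i$ as organized, with that head and rank. In all other cases he regards it as not organized.
\end{itemize}
An agent aborts if $[n]$ is not organized. Otherwise its head is his \emph{coordinator}.

\item For $\ell+K$ rounds everybody pulls the coordinator, who reads $\sA$ from the set of callers. Agent $u$ is told $w_{u,i}=|\sA\cap B_i(u)|$ and the \emph{secretary} $\min(\sA\cap B_i(u))$ for $i=1,\dots,\ell$, and $W_{u,j}=|\sA\cap D_j|$ for $j=1,\dots,K$. He sets $w_{u,0}=1$, and aborts unless
\[
w_{u,0}\le\dots\le w_{u,\ell}=W_{u,j(u)},\qquad 0\le W_{u,j}\le n/K\ \ \forall j,\qquad \textstyle\sum_jW_{u,j}\ge\rho n .
\]
\end{enumerate}

\noindent\textbf{\tour.}
All weights start at $1$, and an agent is \emph{alive} while his weight is positive. Each level $i=1,\dots,\ell$ has four rounds, in which only agents $u$ with $w_{u,i}>w_{u,i-1}$ place calls.
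\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item If $u$ is alive, he pushes his name to his secretary of level $i$.
\item Agent $u$ pulls from the secretary the resulting pair of names, one from each half of $B_i(u)$. If $u$ is alive and is not in the pair, he aborts.
\item (Roll call.) Agent $u$ pushes the pair to the agent named for the opposite half. If $u$ is alive, he aborts unless exactly $w_{u,i}-w_{u,i-1}$ agents of the opposite half push to him, all with the pair he holds.
\item If $u$ is alive, he duels the other agent of the pair, with presumed weight $w_{u,i}-w_{u,i-1}$.
\end{enumerate}
The agents still alive are the \emph{finalists}. Let $e_u$ be the level at which $u$ lost, with $e_u=\ell+1$ for a finalist.

\smallskip
\noindent\textbf{\audit.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The finalists push their names to the coordinator. In $K$ rounds, each $u$ pulls the name $F_{u,j}\in D_j$ of the finalist of every district, with $F_{u,j}=0$ if $W_{u,j}=0$. The \emph{board} of $u$ is $b_u=(W_{u,j},F_{u,j})_{j\le K}$. A finalist aborts if his board does not name him.
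\item In round $j=1,\dots,K$, each $v$ with $W_{v,j}>0$ pushes to $F_{v,j}$ the value $e_v$ and a fingerprint of $(b_v,w_{v,1},\dots,w_{v,\ell})$. Let $P_u$ be the set of agents who push to a finalist $u$ in round $j(u)$. He aborts unless:
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=0pt]
\item $|P_u\cap D_j|=W_{u,j}$ for all $j$;
\item the fingerprint of each $v\in P_u$ matches the sequence\\ $(b_u,|P_u\cap B_1(v)|,\dots,|P_u\cap B_\ell(v)|)$;
\item in each block of each level $i\in[\ell]$, at most one $v\in P_u$ reports $e_v=i$, and at most one reports $e_v>i$.
\end{enumerate}
\end{enumerate}

\noindent\textbf{\cross.}
In each of $K$ rounds, every agent pushes a fingerprint of his board to a uniformly random label. An agent aborts if he receives one that does not match his own board.

\smallskip
\noindent\textbf{\final.}
Write $V_{u,j}=W_{u,1}+\dots+W_{u,j}$. Each stage $j=1,\dots,K$ has two rounds, one for challenges and one for duels.
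\begin{itemize}[leftmargin=*,itemsep=1pt]
\item An alive finalist $u$ with $j(u)<j$ and $W_{u,j}>0$ pushes a challenge to $F_{u,j}$. He then duels that agent, with presumed weight $W_{u,j}$.
\item A finalist $u$ with $j(u)=j$ and $V_{u,j-1}>0$ aborts unless he receives exactly one challenge. He then duels its sender, with presumed weight $V_{u,j-1}$.
\end{itemize}
An agent alive after stage $K$ is a \emph{winner}. He outputs his own color and pushes it to the coordinator. Everybody else pulls a color from the coordinator and outputs it.

\medskip
\hrule
\medskip

Whatever the others do, an agent $u$ who follows these rules and does not abort has weight $0$ or $w_{u,i}$ after level $i$. If he is a finalist, he has weight $0$ or $V_{u,j}$ after each stage $j\ge j(u)$.

\subsection{Analysis in the cooperative setting}

Call a block $B$ \emph{dense} if $|\sA\cap B|\ge\rho|B|$. We first check that the coordinator is found for every fault pattern. (For deterministic broadcasting under a constant fraction of faults, see \cite{DP00}.)

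\begin{lemma}\label{lem:census}
Suppose that all active agents follow $\prot$, and let $B$ be a block. If $B$ is dense, its active agents regard it as organized, have a common head in $\sA\cap B$, and have the ranks $1,\dots,|\sA\cap B|$. Otherwise none of them regards $B$ as organized.
\end{lemma}

\begin{proof}
This is clear at level $0$. Let $B$ have level $i\ge1$. If neither half of $B$ is dense, then $B$ is not dense, and no name is pushed in $B$. Otherwise, each dense half has at least $\rho2^{i-1}$ ranked agents, whose groups cover $B$. So all active agents of $B$ receive the same set of names and pull the same head. He counts and ranks exactly the agents of $\sA\cap B$.
\end{proof}

\begin{theorem}\label{thm:coop}
Let $n\ge2$, and let at least $\rho n\ge48\ln n$ agents be active. Then Protocol $\prot$ solves fair consensus exactly. It takes $O(\rho^{-1}\log n)$ rounds, with messages of $O(\log n)$ bits and $O(\rho^{-1}\log^2n)$ bits of memory per agent.
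\end{theorem}

\begin{proof}
The block $[n]$ is dense. By Lemma~\ref{lem:census} there is a common coordinator, so all counts and secretaries are correct. By induction, after level $i$ each block $B$ of that level that meets $\sA$ contains exactly one alive agent, of weight $|\sA\cap B|$. Indeed, if both halves meet $\sA$, their two alive agents pass the roll call and duel each other. Otherwise nothing changes.

It follows that all boards are equal, that $P_u=\sA$ for every finalist, and that all checks succeed. The \final\ phase leaves exactly one winner, of weight $a$, and everybody outputs his color. A duel preserves the expected weight of each duelist. An agent starts with weight $1$ and ends with weight $0$ or $a$, so he wins with probability $1/a$.

The number of rounds is $O(\rho^{-1}\log n+\ell+K)$. A message holds $O(1)$ values of $O(\log n)$ bits, and an agent stores $O(\ell+K)$ such values. The coordinator's answers and the tests (A1)--(A3) are computed by scanning the calls of the current round with $O(1)$ counters.
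\end{proof}

\subsection{Analysis in the presence of rational agents}

Fix a partition of $\sA$ into a coalition $C$ and a set $H$ of \emph{honest} agents, who follow $\prot$. Let $h=|H|$, with $1\le h\le a-1$, and fix a deviation of $C$. Consider the event
\[
\sS=\{\text{no honest agent aborts and no honest agent is a winner}\}.
\]
Our goal is to prove $\Pr(\sS)\le1-h/a$. By averaging, we may fix the coins of $C$. Honest agents toss no coins in the \census\ phase, so its result is now fixed too. We may assume that none of them aborts in that phase.

\begin{definition}
The census is \emph{uniform} if all honest agents hold the same vector $(W_1,\dots,W_K)$. In this case we put $m=\sum_jW_j$. It is \emph{sound} if there is a set $P$ with $H\subseteq P\subseteq\sA$ such that $w_{u,i}=|P\cap B_i(u)|$ and $W_{u,j}=|P\cap D_j|$ for all $u\in H$ and all $i,j$. It is \emph{correct} if this holds with $P=\sA$.

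An execution is \emph{regular at level $i$} if each block of level $i$ contains at most one honest agent with $e_u=i$ and at most one with $e_u>i$. It is \emph{regular} if this holds for all $i\in[\ell]$. It is \emph{linked} if the board of every honest finalist names every honest finalist.
\end{definition}

For $u\in H$, let $Z_u(t)$ be the weight of $u$ after round $t$, with the following convention. If some honest agent aborts, all these processes are frozen at the values they had before the first round with such an abort. Let $Z_u$ be the value at the end of the \tour\ phase. Then $0\le Z_u\le n/K$.

\begin{lemma}\label{lem:mart}
Each $Z_u(t)$ is a martingale, and $Z_u(t)Z_v(t)$ is a supermartingale for $u\ne v$. For real $\lambda$, the product $\prod_{u\in H}(1+\lambda Z_u(t))$ is a supermartingale over any period in which its factors cannot be negative.
\end{lemma}

\begin{proof}
Weights change only in duel rounds. Condition on the history before such a round. Since messages are simultaneous, this fixes all pushes of the round except for the numbers $r$ of the honest duelists. In particular, it determines whether an honest agent aborts in the round. If one does, or did earlier, nothing changes.

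Otherwise the honest duelists split into single agents who face a member of $C$, and pairs who face each other with matching weights. The results of these duels are independent. In each of them $r+r'$ is uniform modulo $z+z'$. So a weight $z$ becomes $z+z'$ with probability $z/(z+z')$ and $0$ otherwise, and its mean is preserved. For an honest pair, the product of the two weights becomes $0$, and the product of the two factors becomes $1+\lambda(z+z')\le(1+\lambda z)(1+\lambda z')$. All three statements follow by independence.
\end{proof}

We next bound the probability that the checks are ineffective. Put $\theta=e^{-Kh/n}$ and define three events.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $E_1$: $Z_u=0$ for all $u\in H$.
\item $E_2$: all honest agents enter the \cross\ phase, their boards are not all equal, and none of them draws the label of an honest agent with a different board. (We let an agent draw all $K$ labels even if he aborts.)
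\item $E_3$: an honest agent finds that the fingerprint of an honest sender matches a sequence other than the one it was computed from.
\end{itemize}
If no honest agent aborts and neither $E_2$ nor $E_3$ occurs, then all honest boards are equal. The execution is then linked, because each honest finalist is named on his own board.

\begin{lemma}\label{lem:bad}
We have $\Pr(E_1)\le\theta$ and $\Pr(E_3)\le n^{-4}$. Given any history before the \cross\ phase, $E_2$ has probability at most $\theta$. Moreover, $\theta+n^{-4}\le1-h/a$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mart} with $\lambda=-K/n$ gives
\[
\Pr(E_1)\le\Exp\prod_{u\in H}(1-KZ_u/n)\le(1-K/n)^h\le\theta .
\]
Honest agents send at most $2n^2$ fingerprints, of sequences of length at most $3n$. Each point $\xi$ is independent of the sequence against which it is tested. So $\Pr(E_3)\le6n^3/p\le n^{-4}$.

If the honest boards are not all equal, each honest agent differs from at least one other. So $E_2$ has conditional probability at most $(1-1/n)^{Kh}\le\theta$.

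Finally, let $x=h/a$, so that $1/n\le x\le1-1/n$. From $a\ge\rho n$ we get $\theta\le n^{-24x}$. If $x\le1/2$, then $1-\theta\ge24x/(1+24x)\ge24x/13\ge x+n^{-4}$. If $x>1/2$, then $\theta+n^{-4}\le n^{-12}+n^{-4}\le1/n\le1-x$.
\end{proof}

\begin{lemma}\label{lem:audit}
Suppose that no honest agent aborts and that $H\subseteq P_u$ for an honest finalist $u$. Then every honest board names $u$, and the execution is regular. If in addition $E_3$ does not occur, the census is sound with $P=P_u$.
\end{lemma}

\begin{proof}
An honest agent pushes to $u$ only if his board names $u$. Regularity follows from (A3). Faulty agents are silent, so $P_u\subseteq\sA$. Outside $E_3$, test (A2) gives $b_v=b_u$ and $w_{v,i}=|P_u\cap B_i(v)|$ for all $v\in H$. Test (A1) then gives $W_{v,j}=|P_u\cap D_j|$.
\end{proof}

For a uniform census, define
\[
\mu=\frac hm,\qquad Y=\frac1m\sum_{u\in H}Z_u,\qquad \Psi=\frac1{m^2}\sum_{\substack{u,v\in H\\ u<v}}Z_uZ_v .
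\]
By Lemma~\ref{lem:mart}, $\Exp Y=\mu$ and $\Exp\Psi\le h(h-1)/(2m^2)$.

\begin{lemma}\label{lem:final}
Let the census be uniform, and condition on a history up to the start of the \final\ phase in which no honest agent aborts. Then $\sS$ has probability at most $1-Y+\Psi$. If the execution is linked, it has probability at most $1-Y$.
\end{lemma}

\begin{proof}
Honest weights never exceed $m$, and on $\sS$ they all end at $0$. By Lemma~\ref{lem:mart} with $\lambda=-1/m$, the probability of $\sS$ is at most $\prod_{u\in H}(1-Z_u/m)$. By Bonferroni's inequality this is at most $1-Y+\Psi$.

Now let the execution be linked. Then each district has at most one honest finalist. We claim that, as long as no honest agent aborts, at most one honest agent of $D_1\cup\dots\cup D_j$ is alive after stage $j$. Indeed, suppose that $u$ is such an agent after stage $j-1$, and that $v$ is an honest finalist of $D_j$. Then $u$ challenges $v$. So $v$ either aborts or duels $u$, and in the latter case only one of them stays alive.

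Hence the total honest weight after stage $j$ is at most $(W_1+\dots+W_j)+\sum_{j'>j}W_{j'}=m$. Thus $1-\frac1m\sum_{u\in H}Z_u(t)$ is a nonnegative martingale in this phase. It starts at $1-Y$, and on $\sS$ it ends at $1$.
\end{proof}

\begin{lemma}\label{lem:regular}
If the census is sound, the probability that $\sS$ occurs and the execution is regular and linked is at most $1-\mu$.
\end{lemma}

\begin{proof}
Let $P$ witness soundness. The census is then uniform, with $m=|P|\ge h$. Let $Y_i$ be the total honest weight after level $i$, divided by $m$. Let $R_i$ be the event that, through level $i$, no honest agent aborts and the execution is regular. Put $\Phi_i=(1-Y_i)\one_{R_i}$, so that $\Phi_0=1-\mu$. On $R_i$, each block $B$ of level $i$ contains at most one alive honest agent, and his weight is $|P\cap B|$. Hence $\Phi_i\ge0$.

We show that $\Phi_i$ is a supermartingale. Condition on the history before the duel round of level $i$. We may assume that $R_{i-1}$ holds and that no honest agent aborts at level $i$, since otherwise $\Phi_i=0$. Every duel takes place inside a block of level $i$, so different blocks have independent results. There are two kinds of blocks.
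\begin{itemize}[leftmargin=*,itemsep=1pt]
\item A block with at most one alive honest agent cannot violate regularity, and its expected honest weight is unchanged.
\item Any other block $B$ has one alive honest agent in each half, and their weights add up to $|P\cap B|$. They may or may not face each other. Regularity holds in $B$ exactly when one of them stays alive and the other does not. In that case the honest weight of $B$ is still $|P\cap B|$.
\end{itemize}
So the conditional expectation of $\Phi_i$ is $1-Y_{i-1}$ times the conditional probability of $R_i$, which is at most $\Phi_{i-1}$. By Lemma~\ref{lem:final}, the probability in the statement is at most $\Exp\Phi_\ell\le1-\mu$.
\end{proof}

We can now weigh what a false census gains against what it costs.

\begin{lemma}\label{lem:key}
For every deviation of $C$, we have $\Pr(\sS)\le1-h/a$.
\end{lemma}

\begin{proof}
We distinguish five cases, according to the result of the census.

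\smallskip
\noindent\emph{Case 1: the census is correct.}
Suppose that no honest agent aborts. We show by induction that the execution is regular. Before level $i$, each half of a block of that level has at most one alive honest agent. Suppose that both halves have one, say $u$ and $v$. The roll call of $u$ succeeds only if \emph{all} active agents of the opposite half push to him the pair he holds. So $u$ and $v$ hold the same pair, and it names both. They duel each other, and exactly one loses.

By (A1), every honest finalist $u$ has $P_u=\sA$. So the execution is also linked, by Lemma~\ref{lem:audit}. Since $m=a$, Lemma~\ref{lem:regular} gives $\Pr(\sS)\le1-h/a$.

\smallskip
\noindent\emph{Case 2: the census is not uniform.}
The honest boards cannot all be equal. So $\sS\subseteq E_2\cup E_3$, and Lemma~\ref{lem:bad} gives the bound.

\smallskip
\noindent\emph{Case 3: the census is uniform but not correct, and $m\ge a$.}
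On $\sS\setminus E_1$ there is an honest finalist $u$. By (A1), $P_u$ has $m\ge a$ elements, so $P_u=\sA$. As the census is not correct, Lemma~\ref{lem:audit} shows that $E_3$ occurs. So $\sS\subseteq E_1\cup E_3$, and Lemma~\ref{lem:bad} applies again.

\smallskip
In the two remaining cases the census is uniform and $s=a-m\ge1$. The undercount raises the expected share of the honest agents by
\begin{equation}\label{eq:delta}
\Delta=\mu-\frac ha=\frac{hs}{m(m+s)}\ge\frac1{n^2},
\end{equation}
and we must prove $\Pr(\sS)\le1-\mu+\Delta$. Put $\kappa=Km/n$. Since $m\ge\rho n$, we have $\kappa\ge24\ln n$. Note that $\theta=e^{-\kappa\mu}$.

\smallskip
\noindent\emph{Case 4: $m<a$ and $\mu>1/2$.}
Here $\theta\le n^{-12}$, so $E=E_1\cup E_2\cup E_3$ has probability at most $n^{-2}$. On $\sS\setminus E$ all honest boards are equal and there is an honest finalist $u$. So the execution is linked and $H\subseteq P_u$. By Lemma~\ref{lem:audit}, the execution is regular and the census is sound.

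Thus, if the census is not sound, then $\sS\subseteq E$ and $\Pr(\sS)\le n^{-2}\le1-h/a$. If it is sound, Lemma~\ref{lem:regular} and \eqref{eq:delta} give $\Pr(\sS)\le1-\mu+n^{-2}\le1-\mu+\Delta$.

\smallskip
\noindent\emph{Case 5: $m<a$ and $\mu\le1/2$.}
We first show that $Y$ rarely exceeds $1$. Since $2^x\le1+x$ on $[0,1]$, Lemma~\ref{lem:mart} with $\lambda=K/n$ gives
\[
\Exp\,2^{\kappa Y}\le\Exp\prod_{u\in H}(1+KZ_u/n)\le e^{\kappa\mu}.
\]
Write $y^+=\max(y,0)$. As $y^+\le2^{\kappa y}$ for every real $y$, we get $\Exp(Y-1)^+\le e^{-\kappa(\ln2-1/2)}\le n^{-4}$. Therefore
\begin{equation}\label{eq:plus}
\Exp(1-Y)^+=1-\mu+\Exp(Y-1)^+\le1-\mu+n^{-4}.
\end{equation}

Suppose that $s<h/2$. If an honest finalist $u$ passes (A1), then $P_u$ contains at least $m-|C|=h-s>h/2$ honest agents. So any two such finalists have a common honest sender. Outside $E_3$, both pass (A2) only if their boards equal that sender's. Hence, outside $E_3$, an execution with no honest abort is linked. By Lemma~\ref{lem:final}, \eqref{eq:plus} and \eqref{eq:delta},
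\[
\Pr(\sS)\le\Exp(1-Y)^++\Pr(E_3)\le1-\mu+2n^{-4}\le1-\mu+\Delta .
\]

Suppose now that $s\ge h/2$. An execution with no honest abort that is not linked lies in $E_2\cup E_3$. The value of $\Psi$ is determined before the \cross\ phase. So Lemmas~\ref{lem:final} and~\ref{lem:bad} give
\begin{align*}
\Pr(\sS)&\le\Exp(1-Y)^++\Pr(E_3)+\Exp[\Psi\one_{E_2}]\\
&\le1-\mu+2n^{-4}+\theta\,\frac{h(h-1)}{2m^2}.
\end{align*}
We have $\theta\le e^{-\mu/2}\le2m/(2m+h)$. Also, $s\ge h/2$ implies $\Delta\ge h^2/(m(2m+h))$. Hence
\[
\Delta-\theta\,\frac{h(h-1)}{2m^2}\ge\frac{h^2-h(h-1)}{m(2m+h)}\ge\frac1{3n^2}\ge2n^{-4},
\]
and again $\Pr(\sS)\le1-\mu+\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let at least $\rho n\ge48\ln n$ agents be active. Under Protocol $\prot$, for every coalition $C\subseteq\sA$ and every deviation of $C$,
\begin{equation}\label{eq:share}
\Pr\big(\text{the outcome is in }\Sigma(C)\big)\le N(\Sigma(C))/a .
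\end{equation}
Consequently, $\prot$ is a strong equilibrium for every $\chi\ge0$.
\end{theorem}

\begin{proof}
Add to $C$ all active agents with a color in $\Sigma(C)$, and let the new members follow $\prot$. This changes neither the execution nor $\Sigma(C)$. Let $H$ be the set of the remaining active agents, so that $h=a-N(\Sigma(C))$. If $H$ is empty, \eqref{eq:share} is trivial. Otherwise, an agent of $H$ who aborts or wins outputs something outside $\Sigma(C)$. So an outcome in $\Sigma(C)$ implies $\sS$, and \eqref{eq:share} follows from Lemma~\ref{lem:key}.

By \eqref{eq:share}, some $c\in\Sigma(C)$ is the outcome with probability at most $N(\{c\})/a$. A member of the original coalition with color $c$ then has expected utility at most $N(\{c\})/a$. By Theorem~\ref{thm:coop}, this is his expected utility when everybody follows $\prot$.
\end{proof}

\section{A Lower Bound on the Number of Rounds}

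Without faults and without selfish agents, fair consensus takes two rounds: agent $1$ pulls the color of a random agent, and then everybody pulls agent $1$. The next bound is therefore due to the incentives alone.

\begin{theorem}\label{thm:lower}
Let $|\Sigma|\ge n\ge2$ and $\sA=[n]$. Suppose that a protocol with messages from an arbitrary finite set always ends within $T$ rounds, solves fair consensus exactly, and is a strong equilibrium against coalitions that pool their information (Definition~\ref{def:eq}). Then $T\ge\log_{25}n$.
\end{theorem}

\begin{proof}
Give the agents distinct colors.

\begin{claim}\label{cl:one}
Under any deviation of $C=[n]\setminus\{u\}$ that never causes a failure, $c_u$ wins with probability at least $1/n$.
\end{claim}

\noindent
Suppose that such a deviation gives the colors $c_v$, $v\in C$, probabilities $p_v$ with $\sum_vp_v>(n-1)/n$. Put
\[
\nu=\frac1{n-1}\Big(\frac1n\sum_{v\in C}p_v+\Big(\frac{n-1}n\Big)^2\Big)>\frac1n,\qquad
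\pi_v=\frac n{n-1}\Big(\nu-\frac{p_v}n\Big).
\]
The numbers $\pi_v$ are positive and add up to $1-1/n$. Let $C$ use the given deviation with probability $1/n$. With probability $\pi_v$, let all its members follow the protocol as if their color were $c_v$. By fairness, $c_v$ then wins with probability $(n-1)/n$, and $c_u$ wins otherwise. Under this mixture every member has expected utility $\nu>1/n$, a contradiction. This proves the claim.

\smallskip
An execution has $2T$ steps. The \emph{move} of an agent in a step is all that he sends to others in it, including the recipients. A \emph{transcript} lists all moves up to some step, and the \emph{view} of $u$ is the part sent or received by $u$. We consider only transcripts that have positive probability in the cooperative execution. The event that a transcript occurs is an intersection of conditions on the coins of the single agents, and the condition on $u$ depends only on his view. So, given a transcript, the coins of the agents are independent, and the law of the coins of $u$ depends only on his view. Let $X_u(\tau)$ be the probability that $c_u$ wins, given the transcript $\tau$.

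\begin{claim}\label{cl:two}
(i) Among transcripts of a given length, $X_u(\tau)$ depends only on the view of $u$.
(ii) Given $\tau$ and the next moves of all agents other than $u$, the expected next value of $X_u$ is $X_u(\tau)$.
\end{claim}

\noindent
The coalition $[n]\setminus\{u\}$ sees the whole transcript. Suppose that $\tau$ and $\tau'$ give $u$ the same view and that $X_u(\tau')<X_u(\tau)$. Let the coalition follow the protocol, except that on reaching $\tau$ it redraws its coins conditioned on $\tau'$ and continues as if $\tau'$ had occurred. The rest of the execution is distributed as a cooperative one given $\tau'$. So there is no failure and $c_u$ wins with probability less than $1/n$, against Claim~\ref{cl:one}. This proves (i). If (ii) fails, then by averaging some possible moves of the others make the expectation smaller than $X_u(\tau)$. On reaching $\tau$, the coalition redraws its coins conditioned on $\tau$ and on these moves, and we get the same contradiction.

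\smallskip
Fix a transcript $\tau$, and write $X_u=X_u(\tau)$. Let $x=(x_1,\dots,x_n)$ be the next moves and $X'_u(x)$ the next value of $X_u$. The moves are independent given $\tau$, so every combination of possible moves is possible. Let $M_u(x)$ be the largest value of $X'_u$ obtained by replacing $x_u$ with a possible move of $u$, and let $x_u^*$ attain it. Note that $M_u$ does not depend on $x_u$.

\begin{claim}\label{cl:three}
For every possible $x$, we have $\sum_uM_u(x)\le5$.
\end{claim}

\noindent
In a calling step, join each $u$ to the agents he calls under $x_u$ and under $x_u^*$. In an answering step, join $u$ to the agent he has pulled. Any $k$ agents span at most $2k$ edges, so every subgraph has a vertex of degree at most $4$. The agents can thus be split into five independent sets. Let $I$ be one of them, and replace $x_u$ by $x_u^*$ for all $u\in I$ at once. No two agents of $I$ communicate in this step, with either move. So each $u\in I$ has the same view as if he alone had changed his move, and by Claim~\ref{cl:two}(i) his value is $M_u(x)$. The values of all agents add up to $1$. Hence $\sum_{u\in I}M_u(x)\le1$, which proves the claim.

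\smallskip
Now consider the entropy $-\sum_uX_u\ln X_u$. Since $\Exp X'_u=X_u$, its expected decrease in one step is
\[
\Exp\sum_uX'_u\ln\frac{X'_u}{X_u}\le\Exp\sum_uX'_u\ln\frac{M_u}{X_u}=\Exp\sum_uX_u\ln\frac{M_u}{X_u}\le\ln5 ,
\]
where the sums range over the agents with $X_u>0$. The equality is Claim~\ref{cl:two}(ii). The last step uses Jensen's inequality and Claim~\ref{cl:three}. Initially the entropy is $\ln n$. Given a complete transcript, the outputs are independent and always equal. They are therefore constant, and the entropy is $0$. So $2T\ln5\ge\ln n$.
\end{proof}

\section{A Protocol with Logarithmic Load}

Fix a constant $\beta\in(0,1]$. Let $k=\lceil\gamma\ln n\rceil$ for a sufficiently large constant $\gamma=\gamma(\beta)$, and let $n$ be large. We identify the labels with $\mathbb Z_n$. Protocol $\protb$ lets a self-elected committee, as in \cite{BBKMP24}, draw the winner. An unanswered pull causes an abort only where stated.

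\smallskip
\noindent\textbf{\textsc{Committee}.}
Each agent volunteers with probability $k/n$, by putting his name on his initially empty list. For $k$ rounds, he pulls the list of a random label and merges it into his own. For $k$ more rounds, he pushes his list to a random label. He aborts if his list ever has more than $2k$ names, if it ends up empty, or if a different list is pushed to him. Let his list be $v_1<\dots<v_g$. He is a \emph{member} if he is on it.

\smallskip
\noindent\textbf{\textsc{Draw}.}
With probability $k^2/n$, an agent becomes an \emph{observer} of one uniformly chosen $v_i$. In a single round every observer pulls his $v_i$, and every member answers all pulls with the same fresh uniform vector of $\mathbb Z_n^k$. An observer aborts if he gets no such vector. Then $2k$ rounds follow. In round $j\le g$, the observers of $v_i$ push their vector to $v_{i+j}$, with indices modulo $g$. In each of these $g$ rounds, a member aborts unless he receives at least one vector and all are equal. He adds up the $g$ vectors obtained in this way.

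\smallskip
\noindent\textbf{\textsc{Decision}.}
Each member reads his sum as a sequence of $k$ labels and pulls them in order. Agents answer with their initial colors, and the member decides on the first color he receives. For $k$ more rounds everybody pulls a random label, and an undecided agent adopts the decision he finds, if any. Agents output their decisions, and abort if they have none.

\begin{theorem}\label{thm:load}
Let $\beta\in(0,1]$ be a constant, and let $a\ge\beta n$. Protocol $\protb$ takes $O(\log n)$ rounds, with messages and memory of $O(\log^2n)$ bits. If everybody follows it then, conditioned on an event of probability $1-O(1/n)$, each color $c$ wins with probability $N(\{c\})/a$ and every agent receives $O(\log n)$ calls per round. It is an equilibrium, in the w.h.p.\ sense of Section~\ref{sec:prel}, against every coalition $C$ with $|\sA\setminus C|\ge\beta n$.
\end{theorem}

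\begin{proof}
The bounds on rounds, messages and memory follow from the rules. In the cooperative execution, let $\good$ be the event that:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item there are between $\beta k/2$ and $2k$ volunteers, and each has between $1$ and $4k/\beta$ observers;
\item no label receives more than $k$ randomly addressed calls in a round;
\item each of the two series of random pulls would carry a rumor from any active agent to all of $\sA$;
\item the sum $R$ of the members' vectors contains an active label.
\end{itemize}
By Lemmas~\ref{lem:prob} and~\ref{lem:spread} below, the first three conditions hold with probability $1-O(1/n)$. They do not involve the vectors. Given them, $R$ is uniform, so the last one fails with probability at most $e^{-\beta k}$. Given $\good$, the first active label of $R$ is uniform in $\sA$, and everybody outputs its color. The load bound also follows from $\good$.

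Now let $C$ deviate, and put $H=\sA\setminus C$. Let $\good_0$ be the event that an agent of $H$ aborts in the \textsc{Committee} phase. Let $\good_1$ be the event that none does, that some agent of $H$ volunteers, that all agents of $H$ have the same list, and that every label on this list has an observer in $H$.

No agent of $H$ volunteers with probability at most $e^{-\beta k}$. As in Lemma~\ref{lem:bad}, different lists go unnoticed with probability at most $(1-1/n)^{k|H|}\le e^{-\beta k}$. A common list has at most $2k$ labels, so one of them has no observer in $H$ with probability at most $2ke^{-\beta k/2}$. Hence $\Pr(\good_0\cup\good_1)=1-O(1/n)$.

Condition on a history in $\good_1$, up to the step in which the observers are answered. Let $u$ be the smallest volunteer of $H$. He is a member. Let $R_i$ be the answer given to the smallest observer of $v_i$ in $H$, or the zero vector if that answer is missing or invalid. Put $R=\sum_iR_i$. All answers are simultaneous, so the fresh vector of $u$ is independent of the other terms. Thus $R$ is uniform. Let
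\[
\good'=\good_0\cup\big(\good_1\cap\{R\text{ contains an active label}\}\big).
\]
Then $\Pr(\good')=1-O(1/n)$. On $\good_0$ the outcome is $\bot$. Given the other part of $\good'$, the first active label $v$ of $R$ is uniform in $\sA$. If no agent of $H$ aborts, then each $R_i$ is pushed to $u$ in its round, so his sum is $R$. If also $c_v\notin\Sigma(C)$, then $v\in H$, and $u$ outputs $c_v$. So \eqref{eq:share} holds conditioned on $\good'$. As in Theorem~\ref{thm:main}, some member of $C$ has expected utility, given $\good'$, at most his cooperative expected utility given $\good$.
\end{proof}

\subsection{Probability bounds}

We used the following standard inequalities.

\begin{lemma}[Chernoff and Paley--Zygmund bounds]\label{lem:prob}
Let $X$ be a sum of independent Bernoulli variables with mean $\nu>0$. Then $\Pr(X\le\nu/2)\le e^{-\nu/8}$, and $\Pr(X\ge2\nu')\le e^{-\nu'/3}$ for every $\nu'\ge\nu$. Moreover, $\Pr(X\ge\nu/2)\ge\nu/(4(1+\nu))$.
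\end{lemma}

The last lemma is the usual analysis of pull gossip (see \cite{KSSV00}), restricted to a subset of the agents.

\begin{lemma}\label{lem:spread}
Let $U$ be a set of at least $\beta n$ agents, each of whom pulls a random label in each of $k$ rounds. If $\gamma$ is large enough then, with probability $1-O(1/n)$, a rumor started at any agent of $U$ and relayed only within $U$ reaches all of $U$.
\end{lemma}

\begin{proof}
Fix the source. While $i\le|U|/2$ agents are informed, the number of newly informed ones in a round is binomial with mean at least $\beta i/2$. By Lemma~\ref{lem:prob}, the informed set grows by a factor of at least $1+\beta/4$ with probability at least $\beta/12$, whatever the past. It takes $O(\beta^{-1}\log n)$ such rounds to exceed $|U|/2$. By the Chernoff bound, for large $\gamma$ they occur within $k/2$ rounds with probability at least $1-n^{-2}$. From then on, each uninformed agent becomes informed with probability at least $\beta/2$ per round. A union bound over agents and sources completes the proof.
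\end{proof}

\section{Conclusions}

On the complete graph with permanent faults and simultaneous messages, one call per agent per round is enough for rational fair consensus against every coalition, with no error. When a constant fraction of the agents is active, this takes $O(\log n)$ rounds and $O(n\log^2n)$ bits in total. With at least $n$ colors, no protocol with the same guarantees is asymptotically faster.

We leave two questions open. The first is whether an exact strong equilibrium is possible in polylogarithmic time when every agent may receive only polylogarithmically many calls per round. Our protocol with small load needs a linear number of honest agents, and its guarantee holds only w.h.p. The second is how many rounds are needed when there are only two colors, a case that Theorem~\ref{thm:lower} does not cover.

\end{document}
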